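# Exact Concave Minimization over Polytopes in Fixed Dimension: Upper and Lower Bounds on the Number of Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli and Thoai showed that simplicial branch-and-bound with a normal subdivision rule becomes finite when local searches, cuts and objective updates are added. Here these tools are replaced by a shared underestimator and a reflection step. The resulting algorithm is exact and finite for every concave function on $R^n$ and every subdivision rule. For fixed $n$ it uses $O(NL^{n+2})$ function evaluations. Here $N$ is the least number of simplices that lie in the optimal upper level set and cover the vertices of the polytope, and $L$ is a logarithmic condition number of the polytope alone. Under any rule the earlier algorithm needs $\Omega(N)$ iterations, provided its cuts are built from simplices. For $n\ge4$, no deterministic exact method based on function values can lower the exponent of $L$ below $(\lfloor n/2\rfloor-1)/2$. For the number of linear programs, only a bound polynomial in $N$ and $L$ is obtained.

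**Key words:** Concave minimization, Branch-and-bound, Finite termination, Oracle complexity.

## 1. Introduction

This paper deals with the exact solution of

$$\min\{f(x):\ x\in P\},\tag{1.1}$$

where $P=\{x\in R^n: Ax\le b\}$ is a full-dimensional polytope and $f:R^n\to R$ is concave and available through its values. Arithmetic is assumed to be exact. The vertex set of $P$ is denoted by $V$ and the optimal value by $f^*$. The convex set $K=\{x\in R^n:f(x)\ge f^*\}$ contains $P$.

Branch-and-bound methods for (1.1) usually stop only when a positive tolerance is allowed (see [9]). Finite simplicial methods with special subdivisions appear in [4, 5, 14, 19], and other finite schemes in [1, 17]. The $\omega$-subdivision rule is convergent [10], and it is finite under restrictions on the initial simplex [11]. Locatelli and Thoai [12, Theorem 2] proved finiteness for every concave function and every normal rule, after adding local searches, concavity cuts and updates of the objective. Their theorem gives no estimate of the effort, and it will be seen that no estimate depending only on $P$ holds for their algorithm.

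Below, finiteness is obtained without normality, together with an estimate that adapts to the instance. In fixed dimension, the numbers of iterations and of evaluations exceed the number of iterations of the algorithm of [12], run with its best rule and with cuts built from simplices, by at most a polylogarithmic factor. This factor depends on $P$ but not on $f$. In particular, it involves no tolerance, no Lipschitz constant and no gap between vertex values. On the other hand, an iteration requires more linear programs than in [12].

Instance-dependent estimates are known for approximate Lipschitz optimization [3]. The closest exact result appears to be the planar one in [7]. It verifies that a finite set lies in a convex body with a number of queries within a logarithmic factor of the size of a smallest polygon nested between them.

Several ingredients are borrowed. The shared underestimator, and the finiteness it yields, come from inner approximation and Tuy's polyhedral annexation (see [9, 18]). Grouping points by the magnitudes of their slacks, so that they can be reflected in one another, goes back to [6, 8]. The sets $K\cap(2v-K)$ that we explore are Macbeath regions; see [2] for their algorithmic use and [20] for related estimates in Hilbert geometry. Localization from function values alone is an idea from convex minimization [15, 16]. What is new is the reflection step built from these ingredients, the resulting estimate, and the lower bound.

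Section 2 recalls the basic algorithm and defines the quantity against which the effort is measured. Section 3 describes the modifications. Section 4 proves the upper bound, and Section 5 proves the lower bound.

Throughout, $c$ denotes a positive constant that depends only on $n$ and may change from one occurrence to the next.

## 2. Simplicial algorithms and covers of the vertex set

For a simplex $S$, let $l_S^f$ be the affine function that agrees with $f$ at the vertices of $S$. By concavity, $l_S^f\le f$ on $S$. With zero tolerance, the basic scheme reads as follows.

**ALGORITHM 1**

1. Take a simplex $S_0\supset P$ and put $\mathcal M=\{S_0\}$.
2. For $S\in\mathcal M$ compute $\beta(S)=\min\{l_S^f(x):x\in S\cap P\}$. Let $UB$ be the best value found so far at a feasible point.
3. Remove every $S$ with $\beta(S)\ge UB$. Stop if $\mathcal M=\emptyset$.
4. Take $S\in\mathcal M$ with the least bound and a point $x^*\in S$. Replace $S$ by the simplices obtained by substituting $x^*$ for one vertex at which $x^*$ has a positive barycentric coordinate. Return to Step 2.

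The choice of $x^*$ is the subdivision rule. Bisection takes the midpoint of a longest edge, and $\omega$-subdivision takes a solution of the problem defining $\beta(S)$.

Algorithm 3 of [12] will be called Algorithm LT. Only the following features of it are needed.

- It starts with a local search.
- In Step 2 it replaces $P$ by a polytope obtained from $P$ by concavity cuts. At most one cut is made per iteration, at a vertex of $P$ with value $UB$.
- It may replace $f$ by $h=f+g$, where $g$ is concave and vanishes on $V$. This happens only after a point of $P\setminus V$ with value $UB$ has been found.

A cut is called *simplicial* if the part it removes lies in a simplex at whose vertices $f$, or the current $h$, is at least $UB$. The usual cut, obtained by extending $n$ edges up to the level $UB$, is simplicial.

**OBSERVATION 1** *With bisection and the usual cuts, the number of iterations of Algorithm LT is not bounded by any function of $P$ and $S_0$.*

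*Proof.* Let $P=[0,1]^2$, let $S_0$ have the vertices $(0,0),(3,0),(0,3)$, and for $M\ge3$ let

$$f(x)=x_1+x_2-M\max\{0,x_1-1\}-M\max\{0,x_2-1\}.$$

The first local search returns the origin, which is the only feasible point with value $0$. Hence the objective is never changed, and the only possible cut is $x_1+x_2\ge M/(M-1)$. This cut leaves the segment $\{1\}\times[1/2,1]$ feasible.

Each triangle $S$ produced by bisection has its vertices $v_i$ in a grid $\mu Z^2$ with $\mu=3\cdot2^{-j}$, and has extent at most $2\mu$ in each coordinate. In particular, $|v_{i1}-1|\ge\mu/3$. If $x=\sum\lambda_iv_i\in S$ lies on the segment, then

$$\sum_i\lambda_i\max\{0,v_{i1}-1\}=\tfrac12\sum_i\lambda_i|v_{i1}-1|\ge\mu/6 ,$$

so $l_S^f(x)\le2-M\mu/6$. A triangle meeting the segment can therefore be removed only if $\mu\le12/M$. At least $M/48$ such triangles are needed to cover the segment, while each iteration increases the number of triangles by one. □

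The effort will be measured against the following quantity.

**DEFINITION 1** $N=N(f,P)$ is the least number of simplices, of any dimension, that are contained in $K$ and whose union contains $V$.

Clearly $1\le N\le|V|$. The simplices may overlap, and they need not cover $P$.

**PROPOSITION 1** *If Algorithm 1, or Algorithm LT with simplicial cuts, stops after $t\ge1$ iterations under some subdivision rule, then $N\le ct$.*

*Proof.* List the simplices generated by the run, together with one simplex for each cut. There are at most $ct$ of them. A vertex $v\in V$ is either removed by a cut at some time, or it stays feasible and lies in a simplex whose final bound is at least $f^*$. In both cases $v$ lies in a listed simplex $S$ with $l_S^{f+g}(v)\ge f^*$, where $g$ is concave and vanishes on $V$ (possibly $g=0$). Since $l_S^g(v)\le g(v)=0$, we get $l_S^f(v)\ge f^*$.

Thus the sets $\{x\in S:l_S^f(x)\ge f^*\}$ cover $V$. Each of them lies in $K$ and is a polytope with at most $n+2$ facets, so it is a union of at most $c$ simplices. □

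**REMARK 1** Covering $V$ can be much cheaper than covering $P$. Let $P$ be a cyclic polytope with $k$ vertices and let $f(x)=-\mathrm{dist}(x,P)$. Then $N\le k$. A cover of $P$ by simplices in $K=P$ has at least one member for every $n+1$ facets, hence $\Omega(k^{\lfloor n/2\rfloor})$ members.

## 3. Modifications of the basic algorithm

The first modification lets all simplices share the function values computed so far. For a finite set $X$ and $x\in\mathrm{conv}\,X$, put

$$\varphi_X(x)=\max\Big\{\sum_{y\in X}\lambda_yf(y):\ \sum_y\lambda_yy=x,\ \sum_y\lambda_y=1,\ \lambda\ge0\Big\}.\tag{3.2}$$

This function is the minimum of finitely many affine functions on $\mathrm{conv}\,X$. It satisfies $\varphi_X\le f$, with equality on $X$, and it does not decrease when $X$ grows. If $X$ contains the vertices of $S$, then $\varphi_X\ge l_S^f$ on $S$.

The second modification evaluates $f$ around each new vertex, in directions suggested by the vertices met earlier. Its cost depends on the following condition number.

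**DEFINITION 2** Let $\chi$ be the largest ratio between the volumes of two $n$-dimensional simplices with vertices in $V$. Put $L=1+\log_2\chi$.

The algorithm does not need to know $L$. If $A$ and $b$ have integer entries of absolute value at most $\Theta\ge2$, Cramer's rule gives $\chi\le(n+1)!\,(n!\Theta^n)^{2n+1}$, and so $L\le c\log\Theta$.

**OBSERVATION 2** *If two $r$-dimensional simplices with vertices in $V$ have the same affine hull, then the ratio of their $r$-volumes is at most $\chi$.*

*Proof.* Add the same $n-r$ points of $V$ to both simplices, so that they become $n$-dimensional. Both volumes are multiplied by the same factor. □

Fix the constants

$$\theta=\tfrac12n^{-2n},\qquad\rho=\theta/4,\qquad Q=8n(n+1),\qquad\kappa=Q/(\rho n).$$

For $1\le r\le n$, let $U_r$ be the Euclidean unit ball of $R^r$. Choose a finite set $Z_r$ of unit vectors with

$$\mathrm{conv}\,Z_r\supseteq(1-\theta^2/4)\,U_r\supseteq\tfrac12U_r.\tag{3.3}$$

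**OBSERVATION 3** *Let $\psi:R^r\to R$ be concave and even, and let $e$ minimize $\psi(\rho z)$ over $z\in Z_r$. Then $\psi(u)\le\psi(\rho e)$ for every $u\in U_r$ with $|e^Tu|\ge\theta$.*

*Proof.* As $\psi$ is even, we may assume $e^Tu\ge\theta$. Put $\tau=\rho\theta=\theta^2/4$ and define $w$ by $\rho e=\tau u+(1-\tau)w$. Then

$$\|\rho e-\tau u\|^2\le\rho^2-2\rho\tau\theta+\tau^2=\rho^2(1-4\tau)\le\rho^2(1-\tau)^4,$$

so $\|w\|\le\rho(1-\tau)$. By (3.3) and concavity, $\psi(w)\ge\psi(\rho e)$. The claim now follows from $\psi(\rho e)\ge\tau\psi(u)+(1-\tau)\psi(w)$. □

The reflection step takes a vertex $v$ and a set $W\subseteq V\setminus\{v\}$.

**PROCEDURE REFLECT$(v,W)$**

1. Put $D=\{w-v:w\in W\}$.
2. Stop if $D=\emptyset$. Otherwise let $r$ be the rank of $D$, and choose $r$ vectors of $D$ spanning a parallelotope of largest $r$-volume. Let $B$ be the matrix with these columns. By maximality, every $d\in D$ can be written as $d=By(d)$ with $y(d)\in[-1,1]^r$.
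3. Evaluate $f$ at the points $v\pm QBz$, $z\in Z_r$, and add these points to $X$. Let $e\in Z_r$ minimize $\min\{f(v+QBz),f(v-QBz)\}$.
4. Remove from $D$ every $d$ with $|e^Ty(d)|\ge n\theta$. Return to Step 2.

**PROPOSITION 2** *The procedure stops after at most $cL$ evaluations. Moreover, let $\Gamma\subseteq W$ be nonempty and satisfy $v\pm\kappa(w-v)\in K$ for all $w\in\Gamma$. Then, after the procedure, $\varphi_X$ is defined and at least $f^*$ on*

$$v+4(n+1)\,\mathrm{conv}\{\pm(w-v):w\in\Gamma\}.\tag{3.4}$$

*Proof.* Take $r$ vectors $d$ that survive Step 4. Form the matrix whose columns are the vectors $y(d)$, written in an orthonormal basis that begins with $e$. Its first row has norm less than $\theta n^2$, and its other rows have norm at most $n^2$. By Hadamard's inequality, its determinant is less than $\theta n^{2n}=1/2$ in absolute value.

Hence each round either lowers the rank of $D$ or more than halves the largest volume. By Observation 2, at most $L$ rounds have the same rank. This gives at most $nL$ rounds, each with at most $c$ evaluations.

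Now consider the first round that removes a vector $d=w-v$ with $w\in\Gamma$. Apply Observation 3 to

$$\psi(u)=\min\{f(v+(Q/\rho)Bu),\ f(v-(Q/\rho)Bu)\}$$

and $u=y(d)/n\in U_r$. Since $(Q/\rho)Bu=\kappa d$, we obtain $f^*\le\psi(u)\le\psi(\rho e)$. Thus all points evaluated in this round lie in $K$. By (3.3), $\varphi_X\ge f^*$ on $v+(Q/2)BU_r$.

At the start of this round, all the vectors $w-v$ with $w\in\Gamma$ still belong to $D$, and therefore to $nBU_r$. As $Q/2=4(n+1)n$, the set (3.4) is contained in $v+(Q/2)BU_r$. □

The procedure uses neither $f^*$ nor $\Gamma$. A single call therefore serves all the sets $\Gamma$ at once, even when $UB>f^*$.

**ALGORITHM 2**

1. Take a simplex $S_0\supset P$. Put $\mathcal M=\{S_0\}$, $W=\emptyset$ and $UB=+\infty$. Let $X$ be the vertex set of $S_0$.
2. Find a vertex $v$ of $P$ that minimizes $\varphi_X$ over $P$. Put $UB=\min\{UB,f(v)\}$.
3. Remove from $\mathcal M$ every $S$ such that $\varphi_X\ge UB$ on $S\cap P$. If $\mathcal M=\emptyset$, stop and return a vertex with value $UB$.
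4. Call REFLECT$(v,W)$. Then add $v$ to $W$ and to $X$.
5. Subdivide any $S\in\mathcal M$ at any point $x^*\in S$, as in Algorithm 1. Add $x^*$ to $X$ and return to Step 2.

Step 2 is carried out by minimizing each affine piece of $\varphi_X$ over $P$ and keeping a best vertex solution. Step 3 is carried out in the same way over $S\cap P$.

## 4. Finiteness and the number of evaluations

An iteration is called *complete* if it reaches Step 4. Just before that step, the selected vertex $v$ satisfies

$$\varphi_X(v)\le f^*\qquad\text{and}\qquad\varphi_X(v)<UB\le f(w)\quad\forall\,w\in W.\tag{4.5}$$

The first inequality holds because $\varphi_X\le f$, and the strict one because some simplex has survived Step 3. Since $\varphi_X=f$ on $W$, different complete iterations select different vertices.

First, the vertices lying in one simplex are divided into a small number of classes.

**PROPOSITION 3** *For every simplex $T$, the set $V\cap T$ can be partitioned into at most $cL^n$ classes such that $v\pm\kappa(w-v)\in T$ whenever $v$ and $w$ belong to the same class.*

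*Proof.* Let $\lambda$ be one of the barycentric coordinates of $T$. Order $V\cap T$ by nondecreasing $\lambda$, and mark each point that is not in the affine hull of its predecessors. The marked points are $u_0,\dots,u_r$, with $r\le n$.

Given $w\in V\cap T$, let $u_j$ be the last marked point that does not come after $w$. Then $w$ is an affine combination of $u_0,\dots,u_j$. Up to sign, the nonzero coefficients are ratios of volumes, so by Observation 2 they are at most $\chi$ in absolute value. It follows that

$$\lambda(u_j)\le\lambda(w)\le(n+1)\chi\,\lambda(u_j).\tag{4.6}$$

Give $w$ a special label if $\lambda(w)=0$, and the label $\lfloor\log\lambda(w)/\log(1+1/\kappa)\rfloor$ otherwise. By (4.6), at most $cL$ labels occur.

Put two points in the same class if their labels agree for all barycentric coordinates. At every point some coordinate lies in $[1/(n+1),1]$, an interval that carries at most $c$ labels. There are at most $n$ other coordinates, so there are at most $cL^n$ classes.

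If $v$ and $w$ are in the same class, then $|\lambda(w)-\lambda(v)|\le\lambda(v)/\kappa$ for every coordinate. Hence all barycentric coordinates of $v\pm\kappa(w-v)$ are nonnegative. □

Next it is shown that the algorithm cannot return to one class many times.

**PROPOSITION 4** *Let $T\subseteq K$ be a simplex. Complete iterations select at most $(n+1)L$ vertices from each class of Proposition 3.*

*Proof.* Let $v_1,v_2,\dots$ be these vertices in order of selection, and put

$$E_j=\mathrm{conv}\{\pm(v_i-v_j):i\le j\}.$$

After the iteration that selects $v_j$, we have $\varphi_X\ge f^*$ on $v_j+4(n+1)E_j$. This is immediate for $j=1$, and follows from Propositions 2 and 3 for $j>1$. We claim that

$$v_{j+1}\notin v_j+2(n+1)E_j.\tag{4.7}$$

Otherwise $v_{j+1}$ is the midpoint of $v_j$ and a point of $v_j+4(n+1)E_j$. When $v_{j+1}$ is selected, concavity then gives $\varphi_X(v_{j+1})\ge\frac12(f(v_j)+f^*)$. But (4.5) gives both $\varphi_X(v_{j+1})\le f^*$ and $\varphi_X(v_{j+1})<f(v_j)$, a contradiction.

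Let $r$ be the dimension of the affine hull of $v_1,\dots,v_j$, and let $u_0,\dots,u_r$ be points among them that span a simplex of largest $r$-volume. Suppose that $v_{j+1}=\sum\alpha_iu_i$ with $\sum\alpha_i=1$. Then $v_{j+1}-v_j=\sum\alpha_i(u_i-v_j)$, so (4.7) forces $|\alpha_i|>2$ for some $i$. Replacing $u_i$ by $v_{j+1}$ more than doubles the volume.

Thus each new vertex either raises the dimension or more than doubles the largest volume. By Observation 2, at most $L$ indices $j$ share the same dimension. □

The main result can now be proved.

**THEOREM 1** *For every concave $f:R^n\to R$, every full-dimensional polytope $P$ and every subdivision rule, Algorithm 2 stops and returns an optimal vertex. It performs at most*

$$\min\{|V|+1,\ cNL^{n+1}\}$$

*iterations and at most $cNL^{n+2}$ evaluations of $f$.*

*Proof.* Complete iterations select different vertices, so there are at most $|V|$ of them. Cover $V$ by $N$ simplices contained in $K$. By Propositions 3 and 4, there are also at most $N\cdot cL^n\cdot(n+1)L$ complete iterations. Only the last iteration is not complete. By Proposition 2, each iteration uses at most $cL$ evaluations.

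At termination, every $x\in P$ lies in a removed simplex. Since $UB$ never increases, $f(x)\ge UB$. Finally, $UB$ is the value of $f$ at a vertex. □

Combining Theorem 1 with Proposition 1 gives the comparison announced in the introduction.

**COROLLARY 1** *Suppose that Algorithm 1, or Algorithm LT with simplicial cuts, solves an instance in $t\ge1$ iterations, with some initial simplex and some subdivision rule. Then Algorithm 2 solves it in at most $ctL^{n+1}$ iterations and $ctL^{n+2}$ evaluations.*

**REMARK 2** By the upper bound theorem [13], a polytope with $k$ vertices in $R^{n+1}$ has at most $ck^{\lceil n/2\rceil}$ facets. Hence $\varphi_X$ has at most $c|X|^{\lceil n/2\rceil}$ pieces, and Algorithm 2 solves at most $c(NL^{n+2})^{\lceil n/2\rceil+2}$ linear programs. For fixed $n$ this is polynomial in $N$ and $L$, however large $|V|$ is. It is not claimed to be close to the best possible.

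**REMARK 3** The proofs make no use of Step 5, which is why normality is unnecessary. If that step is omitted, Step 3 reduces to the test $\varphi_X(v)\ge UB$. The method is then an inner approximation scheme that accesses $P$ only through linear minimization. In this form Theorem 1 also applies to $\min\{f(Cy):y\in F\}$, where $F$ is a bounded mixed-integer linear set of any dimension, $C$ has $n$ rows, and $P=\mathrm{conv}(CF)$ is full-dimensional. Ties must be broken lexicographically, so that Step 2 returns a vertex of $P$.

## 5. A lower bound for exact algorithms

In this section an *exact algorithm* is any deterministic algorithm that knows $P$, learns about $f$ only through function values, and returns $f^*$ for every concave $f$. No limit is placed on its other computations.

**OBSERVATION 4** *If an exact algorithm stops after evaluating $f$ on $X$, then $P\subseteq\mathrm{conv}\,X$ and $\varphi_X\ge f^*$ on $P$.*

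*Proof.* Suppose that the claim fails at $x\in P$. Linear programming duality for (3.2) gives an affine function $l$ with $l\ge f$ on $X$ and $l(x)<f^*$. The concave function $\min\{f,l\}$ produces the same answers as $f$, but has a smaller optimal value. □

**REMARK 4** Infeasible evaluation points are essential for Theorem 1. Let $P=\mathrm{conv}\{(i,i^2):i=1,\dots,k\}$, let $T\supset P$ be a triangle containing no vertex of $S_0$, and let $f(x)=-\mathrm{dist}(x,T)$. Then $N=1$, and Algorithm 2 uses $O(\log^4k)$ evaluations. By Observation 4, a method that evaluates $f$ only at feasible points and at the vertices of $S_0$ needs at least $k$. This applies to vertex enumeration and to $\omega$-subdivision.

The next theorem shows that the power of $L$ in Theorem 1 cannot be removed, and that its exponent must grow linearly with $n$. The tuples in the proof correspond to the $q$-adic boxes of equal volume familiar from discrepancy theory.

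**THEOREM 2** *Let $n\ge4$ and $0\le\alpha<(\lfloor n/2\rfloor-1)/2$. For every exact algorithm and every constant $C$, there is an instance of (1.1) in $R^n$ on which the algorithm makes more than $CNL^\alpha$ evaluations.*

*Proof.* Put $d=\lfloor n/2\rfloor$. For an integer $s\ge2$, let

$$p=\binom{s+d-1}{d-1},\qquad q=2p^2,\qquad\tau=\frac1{80dq^{s+1}},\qquad\delta_j=q\tau^{j+1}.$$

The argument has four parts.

*Part 1: a planar configuration.* Consider words $I$ of length $|I|\le s$ over the alphabet $\{0,\dots,q-1\}$. Words of length $s$ are called leaves. Write $I\preceq J$ if $I$ is a prefix of $J$, and put $\xi_I=\sum_{i=1}^{|I|}I_i\tau^i$.

If $I\preceq J$, then $0\le\xi_J-\xi_I\le\delta_{|I|}$. If $I$ and $J$ first differ at position $i$, then

$$|\xi_I-\xi_J|\ge\tau^i-\delta_i\ge\tau^i/2.\tag{5.8}$$

Let $G(\xi)=q^{-s}\sum_x|\xi-\xi_x|$, the sum being taken over all leaves $x$. This function is convex and 1-Lipschitz. Let $E=\{(\xi,\eta):\eta\ge G(\xi)\}$. For a word $I$ of length $j$, define a point and an affine function by

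$$w_I=\big(\xi_I,\ G(\xi_I)+3\delta_j\big),$$

$$\pi_I(\xi,\eta)=\frac1{\delta_j}\Big(\eta-q^{-s}\sum_{x:\,I\not\preceq x}\mathrm{sign}(\xi_I-\xi_x)(\xi-\xi_x)\Big).$$

The terms of $G$ omitted from this sum correspond to the $q^{s-j}$ leaves extending $I$. Therefore $\pi_I(w_I)\le4$, and

$$\delta_j\pi_I(\xi,\eta)\ge\eta-G(\xi)+q^{-j}\max\{0,|\xi-\xi_I|-\delta_j\}.\tag{5.9}$$

In particular, $\pi_I\ge0$ on $E$. Since $(9dq^j+1)\delta_j\le\tau^j/8$, every $(\xi,\eta)\in E$ with $\pi_I(\xi,\eta)<9d$ satisfies

$$|\xi-\xi_I|<\tau^j/8\qquad\text{and}\qquad\eta-G(\xi)<\tau^j/8.\tag{5.10}$$

For a leaf $x$, define the triangle

$$T_x=\{(\xi,\eta):\ G(\xi_x)+2|\xi-\xi_x|\le\eta\le4\}.$$

On $T_x$ we have $\eta-G(\xi)\ge|\xi-\xi_x|$, so $T_x\subset E$. The configuration has the following properties.

(a) If $z\in E$, $\pi_I(z)<9d$ and $\pi_J(z)<9d$, then one of $I,J$ is a prefix of the other. This follows from (5.8) and (5.10).

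(b) If $|J|>|I|$, then $\pi_J(w_I)\ge3/\tau\ge9d$. This follows from (5.9).

(c) If $I\preceq x$, then $w_I\in T_x$. Indeed, $G(\xi_x)+2|\xi_I-\xi_x|\le G(\xi_I)+3\delta_{|I|}\le4$.

(d) If $J\not\preceq x$, then $\pi_J\ge9d$ on $T_x$. Otherwise (5.8) and the first inequality in (5.10) would give $\eta-G(\xi)\ge|\xi-\xi_x|>3\tau^{|J|}/8$, contradicting the second.

*Part 2: the instances.* A tuple $\mathbf I=(I_1,\dots,I_d)$ of words is called *regular* if $\sum_a|I_a|=s$, and *long* if $\sum_a|I_a|>s$. There are $p$ patterns of lengths for regular tuples, and $q^s$ tuples for each pattern. For $z=(z_1,\dots,z_d)$ with $z_a=(\xi_a,\eta_a)$, put

$$w_{\mathbf I}=(w_{I_1},\dots,w_{I_d}),\qquad\Pi_{\mathbf I}(z)=\sum_a\pi_{I_a}(z_a).$$

Let $P$ be the convex hull of the points $w_{\mathbf I}$ with $\mathbf I$ regular. The points $w_x$, for leaves $x$, are not collinear, because $G$ has a kink at every $\xi_x$. Hence the tuples with a single nonempty word already show that $P$ is full-dimensional in $R^{2d}$.

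We treat the case $n=2d$. For odd $n$, multiply $P$ and all covering sets by $[0,1]$, and let the objective ignore the last variable.

All coordinates of the points $w_{\mathbf I}$ lie in $[0,4]$ and are integer multiples of $q^{-s}\tau^{s+1}$. Consequently

$$L\le cs^2\log s.\tag{5.11}$$

For a set $\mathcal O$ of long tuples, define the concave function

$$f_{\mathcal O}(z)=\min\Big\{0,\ \min_a\big(\eta_a-G(\xi_a)\big),\ \min_{\mathbf J\in\mathcal O}\big(\Pi_{\mathbf J}(z)-9d\big)\Big\}.$$

If $\mathbf J$ is long and $\mathbf I$ is regular, then $|J_a|>|I_a|$ for some $a$. By (b), $f_{\mathcal O}(w_{\mathbf I})=0$. Thus $f_{\mathcal O}$ vanishes on $P$, and $f^*=0$.

*Part 3: many evaluations are needed.* Run the algorithm on the function $\bar f$ obtained when $\mathcal O$ contains all long tuples. Let $\mathbf I$ be regular. By Observation 4, $w_{\mathbf I}$ is a convex combination of evaluated points at which $\bar f=0$. These points lie in $E^d$, and one of them, say $z$, satisfies $\Pi_{\mathbf I}(z)\le\Pi_{\mathbf I}(w_{\mathbf I})\le4d$.

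Suppose that the same $z$ is obtained for another regular tuple $\mathbf I'$. By (a), for each $a$ one of $I_a,I'_a$ is a prefix of the other. Let $J_a$ be the longer one. Then $\mathbf J$ is long and

$$\Pi_{\mathbf J}(z)\le\Pi_{\mathbf I}(z)+\Pi_{\mathbf I'}(z)\le8d,$$

which contradicts $\bar f(z)=0$. Hence the algorithm makes at least $pq^s$ evaluations.

For each of the first $pq^s$ evaluations, retain one long tuple that attains the minimum defining $\bar f$, if there is one. From now on, let $\mathcal O$ be the set of retained tuples. Then $|\mathcal O|\le pq^s$, and $f_{\mathcal O}=\bar f$ at these evaluation points. Being deterministic, the algorithm makes at least $pq^s$ evaluations on $f_{\mathcal O}$ as well.

*Part 4: a small cover exists for $f_{\mathcal O}$.* Call a tuple $\mathbf x$ of leaves *bad* if it extends some $\mathbf J\in\mathcal O$ in every component, and *good* otherwise. The fraction of bad tuples is at most $|\mathcal O|q^{-s-1}\le p/q$.

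If $\mathbf x$ is good, then $T_{x_1}\times\dots\times T_{x_d}\subseteq K$ by (d). By (c), this product contains $w_{\mathbf I}$ whenever $\mathbf x$ extends $\mathbf I$. It is a union of at most $c$ simplices.

For each pattern of lengths, the $q^s$ regular tuples divide the tuples of leaves into groups of equal size. Hence at most $p\cdot(2p/q)q^s=q^s$ regular tuples have more than half of their extensions bad. For any other regular tuple, a uniformly random tuple of leaves is a good extension with probability at least $q^{-s}/2$.

Draw $\lceil2q^s\ln p\rceil$ tuples of leaves independently. The expected number of these other regular tuples that receive no good extension is at most $pq^se^{-\ln p}=q^s$. Fix a draw that does at least this well. Use the products belonging to its good tuples, and cover the at most $2q^s$ remaining points $w_{\mathbf I}$ individually. Every vertex of $P$ is one of the points $w_{\mathbf I}$, so

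$$N(f_{\mathcal O},P)\le cq^s\ln p.$$

The number of evaluations divided by $N$ is therefore at least $s^{d-1}/(c\log s)$. By (5.11) and $2\alpha<d-1$, this exceeds $CL^\alpha$ when $s$ is large. □

## 6. Conclusion

A simplicial algorithm has been described that solves every problem of the form (1.1) exactly, without cuts, changes of the objective or a normality assumption. In fixed dimension, its number of function evaluations is at most a constant times $NL^{n+2}$. Apart from $N$, which also bounds from below the effort of the earlier simplicial algorithms considered here, nothing in this estimate depends on $f$. For deterministic methods based on function values, the best exponent of $L$ in such an estimate grows linearly with $n$: for $n\ge4$ it lies between $(\lfloor n/2\rfloor-1)/2$ and $n+2$.

The precise exponent remains open, as does the question whether $L$ can be replaced by the logarithm of the number of constraints. The constants grow rapidly with $n$, and no numerical tests have been made.

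## References

1. Al-Khayyal, F.A. and Sherali, H.D. (2000) On finitely terminating branch-and-bound algorithms for some global optimization problems, *SIAM Journal on Optimization* 10: 1049–1057.
2. Arya, S., da Fonseca, G.D. and Mount, D.M. (2016) Optimal approximate polytope membership, arXiv:1612.01696.
3. Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021) Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, arXiv:2102.01977.
4. Benson, H.P. (1985) A finite algorithm for concave minimization over a polyhedron, *Naval Research Logistics Quarterly* 32: 165–177.
5. Benson, H.P. and Sayin, S. (1994) A finite concave minimization algorithm using branch and bound and neighbor generation, *Journal of Global Optimization* 5: 1–14.
6. Cook, W., Hartmann, M., Kannan, R. and McDiarmid, C. (1992) On integer points in polyhedra, *Combinatorica* 12: 27–37.
7. Har-Peled, S., Jones, M. and Rahul, S. (2019) Active learning a convex body in low dimensions, arXiv:1903.03693.
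8. Hayes, A.C. and Larman, D.G. (1983) The vertices of the knapsack polytope, *Discrete Applied Mathematics* 6: 135–138.
9. Horst, R. and Tuy, H. (1996) *Global Optimization: Deterministic Approaches*, third edition, Springer, Berlin.
10. Locatelli, M. and Raber, U. (2000) On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions, *Journal of Optimization Theory and Applications* 107: 69–79.
11. Locatelli, M. and Raber, U. (2000) Finiteness result for the simplicial branch-and-bound algorithm based on ω-subdivisions, *Journal of Optimization Theory and Applications* 107: 81–88.
12. Locatelli, M. and Thoai, N.V. (2000) Finite exact branch-and-bound algorithms for concave minimization over polytopes, *Journal of Global Optimization* 18: 107–128.
13. McMullen, P. (1970) The maximum numbers of faces of a convex polytope, *Mathematika* 17: 179–184.
14. Nast, M. (1996) Subdivision of simplices relative to a cutting plane and finite concave minimization, *Journal of Global Optimization* 9: 65–93.
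15. Nemirovsky, A.S. and Yudin, D.B. (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley, Chichester.
16. Protasov, V.Yu. (1996) Algorithms for approximate calculation of the minimum of a convex function from its values, *Mathematical Notes* 59: 69–74.
17. Shectman, J.P. and Sahinidis, N.V. (1998) A finite algorithm for global minimization of separable concave programs, *Journal of Global Optimization* 12: 1–36.
18. Sinha, A., Das, A., Anand, G. and Jayaswal, S. (2022) A general purpose exact solution method for mixed integer concave minimization problems, arXiv:2208.09253.
19. Tam, B.T. and Ban, V.T. (1985) Minimization of a concave function under linear constraints, *Ekonomika i Matematicheskie Metody* 21: 709–714, in Russian.
20. Vernicos, C. and Walsh, C. (2018) Flag-approximability of convex bodies and volume growth of Hilbert geometries, arXiv:1809.09471.
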